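# Assessing External Validity Without Learning Who Is Harmed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment that helps on average can harm a sizable subpopulation. The worst-case treatment effect (WTE) measures this risk, but its existing estimators first learn the conditional average treatment effect (CATE), which most trials are too small to do. We show that this step is unnecessary when the covariate distribution is known or can be estimated from unlabeled records. For a CATE model with $D$ sub-exponential features, order $\sqrt D/\epsilon^2$ participants are necessary and sufficient to estimate the WTE within $\epsilon$, whereas finding a harmed subpopulation takes order $D$. This follows from a finite-sample bound that holds for every linear model and every covariate distribution. For pairwise interactions among $d$ attributes, covering all subpopulations of size $\alpha$ takes order $d\log^2(1/\alpha)/\epsilon^2$ participants. The square-root law extends to interactions of every order, although moments then no longer determine the limiting law of the CATE. Our method also removes an exponential dependence on $1/\epsilon$ that had been conjectured to be unavoidable in estimating optimal policy values.

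## 1 Introduction

A finding is externally valid if it survives a change in the population. Jeong and Namkoong (2020) quantify this by $\mathrm{WTE}_\alpha$, the least favorable average effect over all subpopulations that make up at least a fraction $\alpha$ of the study population. They emphasize intersectionality: harm may depend on combinations of attributes. Their Medicaid study has 396 covariates and about 83,000 observations. With three-way interactions, a CATE model for that study has roughly ten million coefficients.

Existing estimators fit the CATE, select the subpopulation that looks worst, and evaluate the effect there. With fewer participants than coefficients, the selected subpopulation can be no worse off than a random one. The procedure then reports approximately the average treatment effect (ATE), and can certify a finding that fails on half of the population.

We show that a trial can measure the worst-case harm long before it can locate it. We estimate the dual objective of the WTE directly, without fitting the CATE (Section 2). The resulting sample sizes for accuracy $\epsilon$ are as follows (Sections 3 and 4). The level $\alpha\le1/2$ is fixed except in the third row.

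| CATE model | Participants |
|---|---|
| Any $D$ features, any covariate law | $O(D/(\epsilon^2\log D))$ |
| $D$ sub-exponential features | $\Theta(\sqrt D/\epsilon^2)$ |
| Pairwise interactions of $d$ uniform binary attributes, $\alpha\ge e^{-\sqrt d}$ | $\Theta(d\log^2(1/\alpha)/\epsilon^2)$ |
| Interactions of order $r$, so $D\asymp d^r$ | $\Omega(d^{r/2}/\epsilon^2)$ and $O(d^{r/2}/\epsilon^{C})$ |

In the last row, $C$ depends on $r$ but not on $d$. Thus a trial of size $d^\gamma$ can learn interactions only up to order $\gamma$, but it can account for all those of order below $2\gamma$ when assessing external validity.

**Related work.** Jeong and Namkoong (2020) and Kallus (2023) prove efficient central limit theorems for the WTE when the CATE is estimated at rates $o(n^{-1/3})$ and $o(n^{-1/4})$, respectively. In an unstructured $D$-dimensional model, these rates need at least $n\gg D^3$ and $n\gg D^2$. Recent inference methods for optimal policy values have similar requirements (Chen et al., 2025; Whitehouse et al., 2026). We study smaller samples, including those in which the CATE cannot be estimated consistently.

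The closest work concerns linear bandits. Building on Kong and Valiant (2018), Kong, Valiant and Brunskill (2020) estimate the optimal policy value from order $\sqrt D/\epsilon^2$ observations when the features are Gaussian, so that only means and covariances matter. Lee et al. (2023) allow sub-Gaussian features with known moments and bounded mean rewards. They use unbiased estimates of polynomials and need $2^{O(1/\epsilon)}\sqrt D$ observations. They conjecture that the exponential factor cannot be improved. Proposition 2 replaces it by $\epsilon^{-2}$ for a known feature distribution. Neither result covers interaction features, which are not sub-Gaussian uniformly in $d$.

Smoothing a kink and estimating the smoothed functional without bias is the strategy of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). Koch et al. (2026) apply it to policy values over disjoint strata. These works gain a logarithmic factor in sequence and white noise models. Theorem 1 derives both the logarithmic gain and the square-root gain from a single quantity.

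## 2 Approach

We observe i.i.d. triples $(X_i,Y_i,Z_i)$, $i\le n$, from a randomized trial with known propensity score $e$. Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. For any fixed functions $\mu_0,\mu_1$, possibly zero, the score
$$\Gamma=\mu_1(X)-\mu_0(X)+\frac{Z(Y-\mu_1(X))}{e(X)}-\frac{(1-Z)(Y-\mu_0(X))}{1-e(X)}$$
satisfies $\mathbb E[\Gamma\mid X]=\tau(X)$. Negative effects are desirable. With $\mathcal Q_\alpha=\{Q:dQ/dP_X\le1/\alpha\}$, define
$$\mathrm{WTE}_\alpha(\tau)=\sup_{Q\in\mathcal Q_\alpha}\mathbb E_Q\,\tau(X).$$
This equals $\mathrm{CVaR}_\alpha(\tau(X))$, where (Rockafellar and Uryasev, 2000)
$$\mathrm{CVaR}_\alpha(W)=\sup_{0\le L\le1/\alpha,\ \mathbb EL=1}\mathbb E[LW]=\inf_\eta\Big\{\eta+\frac1\alpha\mathbb E(W-\eta)_+\Big\}.\tag{1}$$

Let $\mathcal V$ be a $D$-dimensional space of functions containing the constants, with orthonormal basis $\phi=(\phi_1,\dots,\phi_D)$ in $L^2(P_X)$. We take $P_X$ as known until Section 3.3. Put $\beta=\mathbb E[\Gamma\phi(X)]$, so that $f=\beta^\top\phi$ is the projection of $\tau$ on $\mathcal V$. Our guarantees are stated for $f$. They also apply to misspecified models, since by (1),
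$$|\mathrm{WTE}_\alpha(\tau)-\mathrm{WTE}_\alpha(f)|\le\|\tau-f\|_2/\sqrt\alpha.\tag{2}$$

**Assumption 1.** For a known $\sigma$, $\ \mathbb E[\Gamma^2\psi(X)^2]\le\sigma^2\,\mathbb E[\psi(X)^2]$ for all $\psi\in\mathcal V$.

This holds if $\mathbb E[\Gamma^2\mid X]\le\sigma^2$, and it implies $|\beta|\le\sigma$. We assume no density or margin condition on $\tau(X)$, and no model for the baseline outcome.

Our estimators use the following construction. Let $\lambda=n/100$ and draw $N\sim\mathrm{Poisson}(\lambda)$. For a smooth $\Psi:\mathbb R^D\to\mathbb R$, set
$$\widehat\Psi=\sum_{I\subseteq\{1,\dots,N\}}\lambda^{-|I|}\,\nabla^{|I|}\Psi(0)\big[\Gamma_i\phi(X_i):i\in I\big].\tag{3}$$
We analyze (3) on an infinite i.i.d. sequence. The event $N>n$ has probability at most $0.01$ and is counted as a failure.

**Lemma 1.** *Suppose $\Psi$ extends to an entire function of exponential type, that is, $|\Psi(b)|\le Ae^{A|b|}$ on $\mathbb C^D$ for some $A$. Under Assumption 1,*
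$$\mathbb E\widehat\Psi=\Psi(\beta),\qquad \operatorname{Var}\widehat\Psi\le\sum_{j\ge1}\frac{(\sigma^2/\lambda)^j}{j!}\,\|\nabla^j\Psi(\beta)\|_F^2 .$$

This is a form of the Poisson Fock space isometry (Last and Penrose, 2011). Appendix A gives a direct proof.

The difficulty of the problem is governed by the similarity between two individuals. Define
$$w(x)=\max\{1,|\phi(x)|/\sqrt D\},\qquad\bar\phi=\phi/w,\qquad K(x,x')=\bar\phi(x)^\top\bar\phi(x').$$

**Definition 1.** The *audit dimension* and the *leverage* are
$$\mathfrak D_\alpha=\inf\Big\{t>0:\sup_{Q\in\mathcal Q_\alpha}\mathbb E_{Q\otimes Q}\,e^{|K(X,X')|/t}\le2\Big\},\qquad \ell_\alpha=\sup_{Q\in\mathcal Q_\alpha}(\mathbb E_Qw^2)^{1/2}.$$

Neither involves outcomes. We always have $1\le\ell_\alpha\le\min\{\sup w,\sqrt{2/\alpha}\}$.

> **Algorithm 1.** Here $C_0$ and $C_1$ are sufficiently large absolute constants.
>
> 1. Set $m=\lceil C_0\log(e/\alpha)\rceil$ and $h=C_1m\sigma\sqrt{\mathfrak D_\alpha/n}$.
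> 2. Let $U$ have density $\zeta(u)\propto(\sin u/u)^{2m}$, and put $g(u)=\mathbb E(u+U)_+$.
> 3. Let $\widehat G(\eta)$ be the estimator (3) for
> $$\Psi_\eta(b)=\int hw(x)\,g\Big(\frac{b^\top\phi(x)-\eta}{hw(x)}\Big)\,dP_X(x).$$
> 4. Put $\hat\eta=\sup\{\eta:-\widehat G'(\eta)\ge2\alpha\}$, with $\sup\emptyset=-\infty$. Return
> $$\widehat\omega_\alpha=\inf_{\eta>\hat\eta}\{\eta+\widehat G(\eta)_+/\alpha\}.$$

## 3 Finite-sample guarantees

We state results at confidence $0.9$. Taking the median over $O(\log(1/\delta))$ independent batches raises the confidence to $1-\delta$.

### 3.1 Arbitrary covariates

**Theorem 1.** *There is an absolute constant $C$ such that, for every $P_X$, $\mathcal V$, $n$ and $\alpha\in(0,1]$, under Assumption 1 and with probability at least $0.9$,*
$$|\widehat\omega_\alpha-\mathrm{WTE}_\alpha(f)|\le C\sigma\,\ell_\alpha\log(e/\alpha)\sqrt{\mathfrak D_\alpha/n}.$$

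To describe intersectionality, we use the following model.

**Definition 2.** Let $\xi_1,\dots,\xi_d$ be functions of $X$ with
$$|\xi_i|\le\kappa,\qquad \mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]=0,\qquad \mathbb E[\xi_i^2\mid\xi_1,\dots,\xi_{i-1}]=1.$$
The *interaction model of order $r\le d$* has the orthonormal basis $\xi_S=\prod_{i\in S}\xi_i$, $|S|\le r$.

The attributes need not be independent. For any binary attributes whose successive conditional probabilities lie in $[\pi_0,1-\pi_0]$, the standardized innovations qualify with $\kappa=\pi_0^{-1/2}$. Their products of all orders span every function of the attributes.

**Corollary 1.**

*(a) Always, $\mathfrak D_\alpha\le D/\log(1+\alpha\sqrt D)$.*

*(b) Suppose $\mathcal V$ is $\kappa$-sub-exponential: $\mathbb Ee^{|\psi(X)|/\kappa}\le2$ for all $\psi\in\mathcal V$ with $\|\psi\|_2=1$. Then $\mathfrak D_\alpha\le\kappa\sqrt D\log_2(2/\alpha)$.*

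*(c) In the interaction model of order 2, $\ell_\alpha\le\kappa^2$ and $\mathfrak D_\alpha\le C\kappa^4(d+\log^2(1/\alpha))$.*

Part (c) gives accurate estimates even when $\alpha\ll1/n$, so that the worst subpopulation may have no member in the trial.

### 3.2 Interactions of every order

For $r\ge3$, two obstacles appear. First, for uniform binary attributes, the event $X=X'$ alone forces $\mathfrak D_\alpha\gtrsim d^{r-1}$. Second, the limiting law of $f(X)$ can be that of a cubed Gaussian, which its moments do not determine (Berg, 1988). The square-root law holds nonetheless.

**Theorem 2.** *In the interaction model of order $r$, let Assumption 1 hold. There are $C,c>0$ depending only on $(r,\kappa)$, and an estimator $\widetilde\omega_\alpha$ that is nonincreasing in $\alpha$, such that for $n\ge Cd^{r/2}$, with probability at least $0.9$,*
$$\sup_{0<\alpha\le1}\ \alpha\,|\widetilde\omega_\alpha-\mathrm{WTE}_\alpha(f)|\le C\sigma\,(d^{r/2}/n)^{c}.$$

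By (2), for an arbitrary CATE, fixed $\alpha$ and $n\gg d^{r/2}$, only interactions of order above $r$ contribute to the limiting error.

#### Sketch of proofs for Theorems 1 and 2

The $j$th derivative of $\Psi_\eta$ has the form $\mathbb E[a(X)\bar\phi(X)^{\otimes j}]$. Its squared norm is $\mathbb E[a(X)a(X')K(X,X')^j]$, so the series in Lemma 1 sums to an exponential moment of $K$. The error of a CATE estimate is governed by $K(X,X)\approx D$. Ours is governed by $K(X,X')$, which is typically of order $\sqrt D$. The density $\zeta$ also confines the weight $a$ to a subpopulation of size $O(\alpha)$, which cancels the factor $1/\alpha$ in (1). Appendix B gives the details.

For Theorem 2, we write $f$ as a martingale with quadratic variation $V_1$. Then $V_1$ is the squared norm of a vector martingale with quadratic variation $V_2$, and so on, until $V_r$ is constant. Each level is sub-Gaussian where the next is bounded. We multiply a polynomial approximation of the hinge by polynomial cutoffs in $V_1,\dots,V_{r-1}$, each sharp enough to suppress the tails of the preceding factors. The $V_k$ are unknown, but the mean of the product is a polynomial in $\beta$ that Lemma 1 estimates accurately once $n\gg d^{r/2}$.

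Related hierarchies appear in polynomial concentration (Kim and Vu, 2000) and in multivariate moment problems (Nussbaum, 1965). Appendix C gives the details.

### 3.3 Unknown covariate distributions and other extensions

**Proposition 1.** *Let $\widetilde P$ be a law fixed independently of the trial. Suppose that under both $P_X$ and $\widetilde P$, $\|\psi\|_q\le\kappa q^s\|\psi\|_2$ for all $\psi\in\mathcal V$ and $q\ge2$. Suppose also that*
$$\sup_{\psi\in\mathcal V}|P_X(\psi>0)-\widetilde P(\psi>0)|\le\delta\le\delta_0(\kappa,s).$$
*Run either estimator with $(\widetilde P,2\sigma)$ in place of $(P_X,\sigma)$. Then Theorems 1 and 2 hold, with Definitions 1 and 2 applied to $\widetilde P$, up to an additional WTE error of $C_{\kappa,s}\,\sigma\delta\log^{2s}(1/\delta)/\alpha$.*

There are two useful cases.

- **Sub-exponential features.** Given $n'$ unlabeled records, choose a $\kappa$-sub-exponential law that nearly minimizes the above distance to their empirical measure. The VC inequality gives $\delta=O(\sqrt{D/n'})$ with probability $0.99$. Up to logarithms, $D/\epsilon^2$ unlabeled records suffice.
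- **Independent binary attributes.** If their unknown means lie in $[\pi_0,1-\pi_0]$, use the product of the clipped empirical marginals from half of the trial. Pinsker's inequality gives $\delta=O(\sqrt{d/n})$ with probability $0.99$. For $r\ge2$, the threshold $d^{r/2}$ is then attained with no outside data.

Jeong and Namkoong (2020) note that their estimator is neither monotone in $\alpha$ nor doubly robust. Algorithm 1 is monotone when $m$ and $h$ are tuned once, to the smallest level of interest.

For double robustness, fit $\hat e,\mu_0,\mu_1$ on a separate sample, with $\hat e$ bounded away from 0 and 1. Both theorems then apply with $\mathbb E[\Gamma\mid X]$ in place of $\tau$. This changes the target by
$$O\Big(\alpha^{-1/2}\sum_{z}\big\|(\hat e-e)(\mu_z-\mathbb E[Y(z)\mid X])\big\|_2\Big),$$
which vanishes if either nuisance model is correct.

The method also applies to several treatments.

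**Proposition 2.** *Let the vectors $\phi^{(1)}(X),\dots,\phi^{(A)}(X)\in\mathbb R^D$ have a known joint law, with $\mathbb Ee^{|v^\top\phi^{(a)}(X)|/\kappa}\le2$ for all unit $v$. Suppose we observe $n$ i.i.d. vectors with mean $\beta$ and second moment matrix at most $\sigma^2I$. Then $\mathbb E\max_a\beta^\top\phi^{(a)}(X)$ can be estimated within $C_{A,\kappa}\,\sigma D^{1/4}/\sqrt n$ with probability at least $0.9$.*

In the setting of Lee et al. (2023), the required vectors are $\Sigma^{-1}\phi^{(a)}(X)Y$, where $a$ is a uniformly random arm and $\Sigma$ is the average feature covariance. So $O(\sqrt D/\epsilon^2)$ observations suffice for any fixed number of arms.

## 4 Minimax lower bounds

Let $\mathcal M$ be the set of trials with covariate law $P_X$, propensity $1/2$ and $\tau\in\mathcal V$, for which Assumption 1 holds with $\mu_0=\mu_1=0$. Let $\mathcal R_n(\alpha)$ be the infimum of the errors that an estimator of $\mathrm{WTE}_\alpha(\tau)$ can guarantee with probability $0.9$ throughout $\mathcal M$.

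**Theorem 3.** *Let $D\ge2$ and $\alpha\le1/2$, and suppose $\|\psi\|_4\le\kappa\|\psi\|_2$ on $\mathcal V$. The following hold with constants depending only on $\kappa$.*

*(a) $\mathcal R_n(\alpha)\ge c\sigma\min\{1,D^{1/4}/\sqrt n\}$.*

*(b) In the interaction model of order 2 on the uniform cube $\{\pm1\}^d$, if $n\ge d$ and $\alpha\ge2^{-d}$, then*
$$\mathcal R_n(\alpha)\ge c\sigma\log(1/\alpha)\sqrt{d/n}.$$

*(c) For every rule that selects $\widehat Q\in\mathcal Q_\alpha$ from the data, some trial in $\mathcal M$ has ATE zero and $\mathrm{WTE}_\alpha(\tau)\ge c\sigma$, while*
$$\mathbb E\,\big|\mathbb E_{\widehat Q}\,\tau\big|\le C\sigma\sqrt{n/(\alpha D)}.$$

Sub-exponential models and interaction models satisfy the moment condition. Part (a) adapts the detection boundary for regression (Ingster, Tsybakov and Verzelen, 2010) to general designs. With Theorem 2, it shows that for fixed $r$, $\kappa$ and $\alpha\le1/2$,
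$$\mathcal R_n(\alpha)\to0\quad\text{if and only if}\quad n/d^{r/2}\to\infty.$$
Part (c) shows that evaluating a learned subpopulation cannot reach this threshold, whatever learning method is used.

These bounds give a power calculation. Consider testing $\mathrm{WTE}_\alpha\ge0$ against $\mathrm{WTE}_\alpha\le-\epsilon$, where $\epsilon\le c\sigma$. Rejecting when $\widehat\omega_\alpha<-\epsilon/2$ turns our upper bounds into tests. The lower bounds are proved by testing, and apply after shifting $\tau$ by a constant. For pairwise interactions on the cube, with $d\ge3$ and $e^{-\sqrt d}\le\alpha\le1/2$, the required number of participants is therefore
$$n\asymp\sigma^2\,d\,\log^2(1/\alpha)/\epsilon^2 .$$

## 5 Discussion

In sub-exponential and interaction models, assessing external validity has the same dependence on dimension as detecting any heterogeneity at all. Locating the harmed subpopulation takes quadratically more data.

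Three questions remain open. For $r\ge3$, the exponent of $d$ is sharp, but the exponent of $\epsilon$ in Theorem 2 is large and presumably not optimal. Our results concern sample size: we do not claim that the integrals in Algorithm 1, or the choice of $\widetilde P$, can be computed efficiently. Finally, we give finite-sample bounds with unoptimized constants and no normal limit. When $n\gg D^2$, the existing efficient estimators remain the natural choice.

## References

- Berg, C. (1988). The cube of a normal distribution is indeterminate. *Ann. Probab.* 16.
- Cai, T. T., and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chen, X., Chen, Z., and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.
- DeVore, R., and Lorentz, G. (1993). *Constructive Approximation*. Springer.
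- Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM J. Comput.* 39.
- Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.
- Ingster, Y., Tsybakov, A., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Jeong, S., and Namkoong, H. (2020). Assessing external validity over worst-case subpopulations. arXiv:2007.02411.
- Kallus, N. (2023). Treatment effect risk: bounds and inference. *Management Sci.* 69.
- Kim, J. H., and Vu, V. (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* 20.
- Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.
- Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
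- Kong, W., Valiant, G., and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
- Last, G., and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.
- Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Nussbaum, A. E. (1965). Quasi-analytic vectors. *Ark. Mat.* 6.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

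---

**Notation and standard facts.** We write $X'$ for an independent copy of $X$. A prime on a function of $X$ means evaluation at $X'$.

We use hypercontractivity on the uniform cube in two forms (O'Donnell, 2014, Chapter 9):

- A polynomial $u$ of degree $r$ satisfies $\|u\|_q\le(q-1)^{r/2}\|u\|_2$ for $q\ge2$.
- Any $u$ satisfies $\sum_S\rho^{|S|}\hat u(S)^2\le\|u\|_{1+\rho}^2$ for $0\le\rho\le1$.

We also use three facts on polynomials of degree $J$ (DeVore and Lorentz, 1993):

- *Jackson:* they approximate any 1-Lipschitz function on $[-L,L]$ within $CL/J$.
- *Chebyshev:* $|p(u)|\le(2|u|/L)^J\sup_{[-L,L]}|p|$ for $|u|\ge L$.
- *Markov:* $\sup|p'|\le2J^2\sup|p|$ on any interval of length one.

## A Proof of Lemma 1

Let $\Omega=\mathbb E[\Gamma^2\phi\phi^\top]\preceq\sigma^2I$. For $\Psi_z(b)=e^{z^\top b}$ with $z\in\mathbb C^D$, formula (3) reads
$$\widehat\Psi_z=\prod_{i\le N}\big(1+\Gamma_iz^\top\phi(X_i)/\lambda\big).$$
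A product of $N$ i.i.d. factors with mean $a$ has expectation $e^{\lambda(a-1)}$. Therefore
$$\mathbb E\widehat\Psi_z=e^{z^\top\beta},\qquad \mathbb E[\widehat\Psi_z\widehat\Psi_y]=e^{(z+y)^\top\beta}\,e^{z^\top\Omega y/\lambda}.\tag{4}$$

For general $\Psi$, Cauchy's estimates give $|\partial^\gamma\Psi(0)|\le AR^{|\gamma|}$ for some $R$. Let $\nu$ have density $\sum_\gamma\partial^\gamma\Psi(0)z^{-\gamma}$ with respect to the uniform law on the torus $\{|z_1|=\dots=|z_D|=2R\}$. Then $\Psi=\int\Psi_z\,d\nu(z)$ and $\widehat\Psi=\int\widehat\Psi_z\,d\nu(z)$.

By (4), $\mathbb E|\widehat\Psi_z|^2$ is bounded on the torus, so we may integrate (4). This gives unbiasedness. Expanding the last exponential gives
$$\operatorname{Var}\widehat\Psi=\sum_{j\ge1}\frac{\langle\nabla^j\Psi(\beta),\Omega^{\otimes j}\nabla^j\Psi(\beta)\rangle}{\lambda^jj!},$$
and $\Omega^{\otimes j}\preceq\sigma^{2j}I$. ∎

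The proof uses the data only through the mean and second moment matrix of $\Gamma\phi(X)$.

## B Proof of Theorem 1 and Corollary 1

Write $\ell=\ell_\alpha$, $\mathfrak D=\mathfrak D_\alpha$ and $T=4m/h$. Then $\sigma^2T^2/\lambda=\theta/\mathfrak D$, where $\theta=1600/C_1^2$. We take $\theta\le1/8$.

### Part I: Smoothing

Let $s(u)=\sin u/u=\int_0^1\cos(tu)\,dt$. Differentiating and integrating by parts gives $|s^{(j)}(u)|\le\min\{1,2/|u|\}$.

Define $\bar s(u)=s(u)$ for $|u|\le\pi/2$, and $\bar s(u)=1/|u|$ otherwise. Then $|s|\le\bar s$ and $|s^{(j)}|\le2\bar s$ for all $j$. Write $\zeta=c_ms^{2m}$, where $c_m\le C\sqrt m$, and put $\bar\zeta=c_m\bar s^{2m}$. The product rule and the choice of $m$ give
$$|\zeta^{(j)}|\le(4m)^j\bar\zeta,\qquad \int_{|u|>\pi/2}|u|\,\bar\zeta(u)\,du\le C\sqrt m\,(2/\pi)^{2m}\le\alpha.\tag{5}$$

Since $g''=\zeta$, the function $g$ is entire of exponential type. So are $\Psi_\eta$ and $\partial_\eta\Psi_\eta$, because $|\bar\phi|\le\sqrt D$, $w\ge1$ and $\mathbb Ew<\infty$.

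Let $W=f(X)+hw(X)U$, with $U$ independent of $X$. Put
$$G(\eta)=\Psi_\eta(\beta)=\mathbb E(W-\eta)_+,\qquad \bar F(\eta)=-G'(\eta)=\mathbb P(W>\eta).$$
Splitting at $|U|=\pi/2$ and using (1) and (5),
$$|\mathrm{CVaR}_\alpha(W)-\mathrm{WTE}_\alpha(f)|\le h\,\mathrm{CVaR}_\alpha(w|U|)\le h(\pi\ell/2+\mathbb Ew)\le3h\ell.\tag{6}$$

### Part II: Uniform control in the tail

Let $H=\{\eta:\bar F(\eta)\le4\alpha\}$, which is a closed half-line or $\mathbb R$. Let $\Delta_0=\widehat G-G$ and $\Delta_1=\widehat G'-G'$. We prove that
$$\mathbb E\sup_H|\Delta_i|\le C\sqrt\theta\,\alpha\,(\ell/T)^{1-i},\qquad i=0,1.\tag{7}$$

Set
$$u_\eta=\frac{f-\eta}{hw},\qquad\pi_\eta=\int_{-\infty}^{u_\eta}\bar\zeta,\qquad\bar\pi=\sup_{\eta\in H}\pi_\eta.$$
By (5), $0<\bar\pi\le2$ and $\mathbb E\bar\pi\le5\alpha$. Hence some convex combination $L$ of $\bar\pi/(5\alpha)$ and $1/\alpha$ has mean one. It is the density of a law $Q\in\mathcal Q_\alpha$, and $\bar\pi\le5\alpha L$.

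Fix $\eta\in H$ and $\eta<\tilde\eta\le\infty$, with $\Psi_\infty=0$ and $\pi_\infty=0$. Define
$$v=\frac{\pi_\eta-\pi_{\tilde\eta}}{5\alpha L}\in[0,1],\qquad w_i=w^{1-i}.$$
For $j\ge1$,
$$\nabla^j\partial_\eta^i\Psi_\eta(\beta)=(-1)^i\,\mathbb E\big[h^{1-i-j}w_i\,g^{(i+j)}(u_\eta)\,\bar\phi^{\otimes j}\big].$$
By (5), $|g^{(l)}(u_\eta)-g^{(l)}(u_{\tilde\eta})|\le(4m)^{l-1}(\pi_\eta-\pi_{\tilde\eta})$ for $l\ge1$. So the difference of these tensors at $\eta$ and $\tilde\eta$ is $\mathbb E[a\bar\phi^{\otimes j}]$, for a function $a$ with $|a|\le5\alpha T^{i+j-1}w_ivL$. Its squared norm is $\mathbb E[aa'K^j]$.

With $y=|K(X,X')|/\mathfrak D$, Lemma 1 now gives
$$\|\Delta_i(\eta)-\Delta_i(\tilde\eta)\|_2^2\le25\alpha^2T^{2i-2}\,\mathbb E_{Q\otimes Q}\big[w_iw_i'\,vv'\,(e^{\theta y}-1)\big].$$
By convexity, $e^{\theta y}-1\le8\theta e^{y/8}$. By Hölder's inequality and $v\le1$,
$$\mathbb E_{Q\otimes Q}[w_iw_i'vv'e^{y/8}]\le(\mathbb E_Q[w_iv])^{3/2}\big(\mathbb E_{Q\otimes Q}[w_iw_i'e^{y/2}]\big)^{1/4}.$$
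The last expectation is at most $\sqrt2\,\ell^{2(1-i)}$, by Cauchy–Schwarz and Definition 1.

Let $M(\eta)=\mathbb E[w_i\pi_\eta]/(5\alpha)$. It decreases continuously and strictly to zero, and $M\le\mathbb E_Qw_i\le\ell^{1-i}$ on $H$. We have shown
$$\|\Delta_i(\eta)-\Delta_i(\tilde\eta)\|_2\le C\sqrt\theta\,\alpha\,T^{i-1}\ell^{(1-i)/4}\,\big(M(\eta)-M(\tilde\eta)\big)^{3/4}.$$

Partition the range of $M$ on $H$ dyadically. At level $k$ there are $2^k$ increments, so their largest absolute value has mean at most
$$C\sqrt\theta\,\alpha(\ell/T)^{1-i}\,2^{k/2}2^{-3k/4}.$$
Summing over $k$ and using the continuity of $\Delta_i$ proves (7).

### Part III: Minimization

Take $C_1$ large. By (7), with probability at least $0.95$, both $|\Delta_1|\le\alpha/2$ and $|\Delta_0|\le\alpha\ell/T$ on $H$. Work on this event.

Let $\bar F(q)=\alpha$, with $q=-\infty$ if $\alpha=1$. For $\eta>q$ we have $-\widehat G'(\eta)<2\alpha$. At the left endpoint of $H$, if there is one, we have $-\widehat G'>2\alpha$. Therefore
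$$(q,\infty)\subseteq(\hat\eta,\infty)\subseteq H.$$
By the first inclusion, the infimum of $\eta+G(\eta)/\alpha$ over $\eta>\hat\eta$ is $\mathrm{CVaR}_\alpha(W)$. By the second, and since $G\ge0$,
$$|\widehat\omega_\alpha-\mathrm{CVaR}_\alpha(W)|\le\ell/T\le h\ell.$$
Together with (6), this proves Theorem 1. ∎

### Proof of Corollary 1

**(a)** We have $|K|\le D$ and $\mathbb EK^2\le D$. By Cauchy–Schwarz, $\mathbb E_{Q\otimes Q}|K|\le\sqrt D/\alpha$. Convexity gives
$$\mathbb E_{Q\otimes Q}\,e^{|K|/t}\le1+\frac{e^{D/t}-1}{\alpha\sqrt D},$$
which equals 2 at the stated value of $t$.

**(b)** For each $x'$, $\mathbb E_Q\exp\big(|K(X,x')|/(\kappa\sqrt D)\big)\le2/\alpha$. Apply Jensen's inequality with exponent $1/\log_2(2/\alpha)$.

**(c)** We use *random rounding*. Given $X$, draw independent signs $\varepsilon_i$ with means $\xi_i/\kappa$. Under $P_X$, every nonempty product of these signs has mean zero, so $\varepsilon$ is uniform on the cube. Under $Q\in\mathcal Q_\alpha$, it has a density $u\le1/\alpha$ with respect to the uniform law.

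Let $R=\sum_i\xi_i\xi_i'$ and $\rho=\tanh t$. By Jensen's inequality and hypercontractivity,
$$\mathbb E_{Q\otimes Q}\,e^{tR/\kappa^2}\le\mathbb E_{Q\otimes Q}\,e^{t\langle\varepsilon,\varepsilon'\rangle}=(\cosh t)^d\sum_S\rho^{|S|}\hat u(S)^2\le e^{dt^2/2}\|u\|^2_{1+|\rho|}\le e^{dt^2/2}\alpha^{-2|t|}.$$
Thus $|R|/\kappa^2$ exceeds $2\log(1/\alpha)+x$ with probability at most $2e^{-x^2/(2d)}$. Finally,
$$\phi^\top\phi'=1+R+\tfrac12\Big(R^2-\sum_i(\xi_i\xi_i')^2\Big),$$
so $|K|\le R^2+2\kappa^4d$. Integrating the tail gives the bound on $\mathfrak D_\alpha$. The bound on $\ell_\alpha$ follows from $|\xi_S|\le\kappa^2$. ∎

## C Proof of Theorem 2

Rescale so that $\sigma=1$. Constants depend only on $(r,\kappa)$, and $B$ is a sufficiently large integer.

### Part I: A hierarchy of quadratic variations

For any martingale differences $\xi_i$ bounded by $\kappa\ge1$, random rounding gives $\xi_S=\kappa^{|S|}\mathbb E[\varepsilon_S\mid\xi]$ with $\varepsilon$ uniform. Hence, for $q\ge2$,
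$$\Big\|\sum_{|S|\le r}a_S\xi_S\Big\|_q\le(\kappa\sqrt q)^r|a|.\tag{8}$$

Write $T<S$ if every element of $T$ is smaller than every element of $S$. For $b\in\mathbb R^D$, define
$$f_S(b)=\sum_{T<S,\ |T|\le r-|S|}b_{S\cup T}\,\xi_T,\qquad V_k(b)=\sum_{|S|=k}f_S(b)^2,\qquad R_k=\sqrt{V_k(\beta)}.$$
Thus $f_\emptyset(\beta)=f$ and $R_0=|f|$. For fixed $k$, each coordinate of $b$ occurs in at most one $f_S$ with $|S|=k$. Together with (8), this gives
$$\mathbb ER_k^2\le1,\qquad \|R_k\|_q\le(\kappa\sqrt q)^r,\qquad R_r\le1.\tag{9}$$

**Lemma 2.** *For $0\le k<r$, $t\ge1$ and $q\ge2$, $\ \|R_k\mathbf 1\{R_{k+1}\le t\}\|_q\le C\sqrt q\,t$.*

*Proof.* Splitting by the largest element of $T$ gives $f_S=\beta_S+\sum_{i<S}\xi_if_{S\cup\{i\}}$. Hence $R_k\le1+|M|$, where $M=\sum_i\xi_iA_i$. Each vector $A_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, and $\sum_i|A_i|^2=R_{k+1}^2$.

By Hoeffding's lemma, for each fixed vector $\gamma$ and $s>0$,
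$$\mathbb E\exp\Big(s\langle\gamma,M\rangle-\tfrac12s^2\kappa^2\sum_i\langle\gamma,A_i\rangle^2\Big)\le1.$$
Average over a standard Gaussian $\gamma$. On the event $\{|M|\ge u,\ R_{k+1}\le t\}$, the inequalities
$$\langle\gamma,M\rangle\ge u/2,\qquad\sum_i\langle\gamma,A_i\rangle^2\le10t^2$$
hold together with $\gamma$-probability at least $0.3-0.1$. Taking $s=u/(20\kappa^2t^2)$ bounds the probability of that event by $5e^{-u^2/(80\kappa^2t^2)}$. Integrate this tail. ∎

### Part II: Nested polynomial cutoffs

For $0\le k<r$, set $J_k=B^{4\cdot3^k}$ and $L_k=C_2B\sqrt{J_k}$. Define
$$I_0=|f|+3B,\qquad I_k=\mathbf 1\{R_k\le2B\}\quad(1\le k\le r),$$
so that $I_r=1$. By Lemma 2, we can choose $C_2$ so that
$$\|(R_k+1)I_{k+1}\|_{2rJ_k}\le L_k/4.\tag{10}$$

Fix $|\eta|\le B$. By Jackson's theorem, some polynomial $p_0$ of degree $J_0$ is within $C/B$ of $(u-\eta)_+$ on $[-L_0,L_0]$.

For $k\ge1$, there is a polynomial $p_k$ of degree at most $J_k/2$ such that, for $|u|\le L_k$,

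- $0\le p_k(u^2)\le1$;
- $p_k(u^2)\ge1-e^{-c\sqrt{J_k}}$ if $|u|\le B$;
- $p_k(u^2)\le e^{-c\sqrt{J_k}}$ if $|u|\ge2B$.

We construct it by amplification, as in Diakonikolas et al. (2010). Take the even piecewise linear function equal to $0.8$ on $[-B,B]$ and to $0.2$ outside $[-2B,2B]$. Approximate it within $0.1$ on $[-L_k,L_k]$ by an even polynomial $a(u)$ of degree at most $C\sqrt{J_k}$. Let $p_k(u^2)$ be the probability that a majority of $\lfloor c'\sqrt{J_k}\rfloor$ independent Bernoulli$(a(u))$ trials succeed, where $c'$ is small. Hoeffding's inequality gives the three properties.

Define
$$\Psi(b)=\mathbb E\Big[p_0(b^\top\phi)\prod_{k=1}^{r-1}p_k(V_k(b))\Big],\qquad E_k=e^{-c\sqrt{J_k}}+CL_k\Big(\frac{2(R_k+1)}{L_k}\Big)^{J_k}.$$
Let $P_k$ be the $k$th factor of the integrand at $b=\beta$. By Chebyshev's growth bound, $|P_k-\chi_k|\le E_k$ for random variables $\chi_k$ that satisfy
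$$|\chi_0-(f-\eta)_+|\le C/B,\qquad \mathbf 1\{R_k\le B\}\le\chi_k\le I_k\quad(k\ge1).$$
In particular, $|\chi_k|\le I_k$ for all $k$.

Put $J=J_{r-1}$. Apply Markov's inequality on the unit interval to the right of each argument. For $l\ge0$, this gives
$$|p_0^{(l)}(f)|\le(2J^2)^l(I_0+E_0),\qquad|p_k^{(l)}(R_k^2)|\le(2J^2)^l(I_k+E_k).\tag{11}$$

By (10), $\|E_kI_{k+1}\|_{2r}\le2e^{-c\sqrt{J_k}}$. By (9), $\|I_k+E_k\|_{2r}\le J_k^{CJ_k}$. Expand the product below according to the largest index carrying a factor $E_k$. Hölder's inequality gives
$$\Big\|\prod_{k<r}(I_k+E_k)-\prod_{k<r}I_k\Big\|_2\le\sum_{k<r}2e^{-c\sqrt{J_k}}\prod_{l<k}J_l^{CJ_l}\le\frac1B.\tag{12}$$
The last step holds for large $B$, because $\sqrt{J_0}=B^2$ and $\sqrt{J_k}=J_{k-1}^{3/2}$.

The difference inside the norm in (12) dominates $|\prod_kP_k-\prod_k\chi_k|$. Also, the event that $R_k>B$ for some $k\ge1$ has probability at most $r/B^2$. The mean of $|f|+B$ over that event is therefore at most $C/B$. Consequently,
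$$|\Psi(\beta)-\mathbb E(f-\eta)_+|\le C/B.\tag{13}$$

### Part III: Variance

The polynomial $\Psi$ has degree at most $rJ$. Differentiate its integrand $j$ times. Each derivative falls either on one of the $r$ outer polynomials or on an existing factor $\nabla V_k$.

We obtain at most $(r+j)^j$ terms $aM$. The scalar $a$ satisfies $\|a\|_2\le CB(2J^2)^j$, by (11) and (12). The tensor $M$ is a product of factors $\phi$, $\nabla V_k$ and $\nabla^2V_k$, with $j$ slots in total. By Cauchy–Schwarz,
$$\|\mathbb E[aM]\|_F^2=\mathbb E[aa'\langle M,M'\rangle]\le\|a\|_2^2\,\|\langle M,M'\rangle\|_2.\tag{14}$$

The inner product factorizes. To bound its factors, let
$$K_S=\sum_{T<S,\ |T|\le r-|S|}\xi_T\xi_T'.$$
The products $\xi_i\xi_i'$ are martingale differences bounded by $\kappa^2$, so (8) gives $\|K_S\|_q\le Cq^{r/2}d^{(r-|S|)/2}$. For fixed $k$, the gradients $\nabla f_S$ with $|S|=k$ have disjoint supports. Hence
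$$\langle\phi,\phi'\rangle=K_\emptyset,\qquad\langle\nabla V_k,\nabla V_k'\rangle=4\sum_{|S|=k}f_Sf_S'K_S,\qquad\langle\nabla^2V_k,\nabla^2V_k'\rangle=4\sum_{|S|=k}K_S^2.$$

Since $\sum_{|S|=k}\|f_S\|_{3q}^2\le Cq^r$, the first two have $L^q$ norm at most $Cq^{2r}d^{r/2}$. The third occupies two slots and has $L^q$ norm at most $Cq^rd^kd^{r-k}=Cq^rd^r$. Hölder's inequality with $q=2j$ gives
$$\|\langle M,M'\rangle\|_2\le(Cj^{2r}d^{r/2})^j.$$

Now $j\le rJ$, and $J$ is a fixed power of $B$. So (14) yields $\|\nabla^j\Psi(\beta)\|_F^2\le(B^Cd^{r/2})^j$ for all $j\ge1$. By Lemma 1,
$$\operatorname{Var}\widehat\Psi\le\exp(B^Cd^{r/2}/\lambda)-1\le B^{-6}$$
whenever $n\ge B^{C_3}d^{r/2}$, for a suitable $C_3$.

### Part IV: Conclusion

Choose $B=\lfloor(n/d^{r/2})^{1/C_3}\rfloor$. At each point $\eta$ of the grid of spacing $1/B$ in $[-B,B]$, let $\widetilde G(\eta)$ be the estimator $\widehat\Psi$. By (13), Chebyshev's inequality and a union bound, all these values are within $C/B$ of $\mathbb E(f-\eta)_+$ with probability at least $1-3/B^2$.

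Let $\widetilde\omega_\alpha$ be the minimum over the grid of $\eta+\widetilde G(\eta)_+/\alpha$. It is nonincreasing in $\alpha$.

The objective in (1) is $1/\alpha$-Lipschitz. Restricting it to $[-B,B]$ raises its infimum by at most $\mathbb E(|f|-B)_+/\alpha\le1/(\alpha B)$. Thus $\alpha|\widetilde\omega_\alpha-\mathrm{WTE}_\alpha(f)|\le C/B$ for all $\alpha$ simultaneously. ∎

## D Proofs of Propositions 1 and 2

**Proposition 1.** Fix $\psi\in\mathcal V$, and let $M$ be the larger of its $L^2$ norms under $P_X$ and $\widetilde P$. Since $\mathcal V$ contains the constants, the two distribution functions of $\psi$ differ by at most $\delta$. Under both laws, $|\psi|>tM$ has probability at most $Ce^{-ct^{1/s}}$.

Put $\delta'=C\delta\log^{2s}(1/\delta)$ and integrate the smaller of these two bounds. The two second moments then differ by at most $\delta'M^2$. The two values of $\mathbb E(\psi-\eta)_+$ differ by at most $\delta'M$, uniformly in $\eta$.

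Let $\tilde\phi$ be orthonormal under $\widetilde P$, and put $\Sigma=\mathbb E_{P_X}[\tilde\phi\tilde\phi^\top]$. For $\delta'\le1/4$, the second moment bound gives $\|\Sigma-I\|\le2\delta'$. Write $f=a^\top\tilde\phi$, so that $|a|\le2\sigma$. The vector $\Gamma\tilde\phi(X)$ has mean $\Sigma a$ and second moment matrix at most $2\sigma^2I$.

The proofs of both theorems use the trial only through Lemma 1. They therefore apply to the WTE of $(\Sigma a)^\top\tilde\phi$ under $\widetilde P$. By (1), this differs from $\mathrm{WTE}_\alpha(f)$ by at most $C\sigma\delta'/\alpha$. ∎

**Proposition 2.** Constants depend on $(A,\kappa)$. Put $w=\max\{1,\max_a|\phi^{(a)}|/\sqrt D\}$ and $\bar\phi^{(a)}=\phi^{(a)}/w$. Then $\mathbb Ew^2\le C$.

Let $g(u)=\mathbb E\max_a(u_a+U_a)$, where the $U_a$ are independent with density $\zeta$ for $m=2$. Each first partial derivative of $g$ is the convolution of an indicator with the product density. Placing further derivatives on that density, the first bound in (5) shows that all partial derivatives of order $j\ge1$ are at most $C^j$ in absolute value. In particular, $g$ is entire of exponential type.

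Define
$$\Psi(b)=\mathbb E\big[hw\,g\big((b^\top\bar\phi^{(a)}/h)_{a\le A}\big)\big].$$
Then $\Psi(\beta)$ is within $Ch$ of the target. The tensor $\nabla^j\Psi(\beta)$ is a sum of $A^j$ terms $\mathbb E[v\,\bar\phi^{(a_1)}\otimes\dots\otimes\bar\phi^{(a_j)}]$ with $|v|\le C^jh^{1-j}w$.

Conditioning on $X'$ shows that $\|\bar\phi^{(a)}(X)^\top\bar\phi^{(a)}(X')\|_{2j}\le Cj\sqrt D$. By (14) and Hölder's inequality,
$$\|\nabla^j\Psi(\beta)\|_F^2\le h^2\big(Cj\sqrt D/h^2\big)^j.$$
Apply Lemma 1 to the observed vectors. Since $j^j\le e^jj!$,
$$\operatorname{Var}\widehat\Psi\le h^2\sum_{j\ge1}\big(C\sigma^2\sqrt D/(nh^2)\big)^j.$$
Take $h$ to be a large multiple of $\sigma D^{1/4}/\sqrt n$ and apply Chebyshev's inequality. ∎

## E Proof of Theorem 3

In all constructions $Y(0)=0$, and we reveal $Y_i(1)$ for every participant, which can only help the analyst. Each trial used has $\|Y(1)\|_4\le C$. Since
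$$\mathbb E[\Gamma^2\psi^2]\le2\kappa^2\|Y(1)\|_4^2\|\psi\|_2^2,$$
multiplying the outcomes by $c\sigma$ places the trial in $\mathcal M$.

Let $\psi\in\mathcal V$ have mean zero. The density $\mathbf 1\{\psi>0\}+\mathbb P(\psi\le0)$ is at most 2. Using it and Hölder's inequality,
$$\mathrm{WTE}_\alpha(\psi)\ge\mathbb E\psi_+=\|\psi\|_1/2\ge\|\psi\|_2/(2\kappa^2).\tag{15}$$

For (a) and (b), we construct a null trial with $\tau=0$ and a prior on alternatives whose data laws are within total variation $1/2$. An estimator that separated the two WTE values with probability $0.9$ would contradict this.

**(a)** Let $\varphi$ be an orthonormal basis of the mean-zero functions in $\mathcal V$, and put $D_0=D-1$. For $\rho\le1$, draw $b\sim N(0,\rho^2I/D_0)$ and set
$$Y(1)=b^\top\varphi(X)+N(0,1).$$
With prior probability at least $0.99$, $c\rho\le|b|\le C\rho$. On this event the fourth moment is bounded, and the WTE is at least $c'\rho$ by (15).

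Under the null, let $Y(1)\mid X\sim N(0,1+\rho^2|\varphi(X)|^2/D_0)$. Its fourth moment is bounded because $\||\varphi|^2\|_2\le\kappa^2D_0$.

Given the covariates, the two outcome vectors are centered Gaussian, with covariances $\Sigma_0,\Sigma_1\succeq I$ that have the same diagonal. With $E=\Sigma_1-\Sigma_0$, their symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}E\Sigma_1^{-1}E)\le\tfrac12\|E\|_F^2.$$
The off-diagonal entries of $E$ are $\rho^2\varphi(X_i)^\top\varphi(X_j)/D_0$, so $\mathbb E\|E\|_F^2\le n^2\rho^4/D_0$. Take $\rho^2=\min\{1,\sqrt{D_0}/n\}$ and apply Pinsker's inequality.

**(b)** Let $t(x)=(\sum_ix_i)^2/d-1$. Draw $u$ uniformly from the cube and put $\tau_u(x)=\rho\,t(u\odot x)$, where $\odot$ is the coordinatewise product and $\rho\le1/32$. Let $Y(1)$ equal $\tau_u(X)$ plus independent noise with density $p(y)=e^{-|y|}/2$.

Under the null, $Y(1)$ is independent of $X$ and has the same marginal density $p_0(y)=\mathbb E\,p(y-\rho t(X))$. Its mean is zero, and $p_0\ge cp$.

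*Separation.* Let $j=\lfloor\log_2(1/\alpha)\rfloor\le d$. Split the coordinates into $j$ blocks of size at least $d/(2j)$, with sums $S_1,\dots,S_j$. The density $\prod_l(1+\operatorname{sign}S_l)$ defines a law $Q\in\mathcal Q_\alpha$. By Khintchine's inequality,
$$\mathbb E_Q\sum_iX_i=\sum_l\mathbb E|S_l|\ge\sqrt{jd}/2,$$
so $\mathbb E_Qt\ge j/4-1$. Together with (15), this gives $\mathrm{WTE}_\alpha(\tau_u)\ge c\rho\log(1/\alpha)$.

*Indistinguishability.* The likelihood ratio of one observation is $\mathcal L(u\odot x,y)$, where $\mathcal L(x,y)=p(y-\rho t(x))/p_0(y)$. As a function of $x$, $\mathcal L$ has mean one and is even and permutation invariant. Let $W_k$ be its Fourier weight at level $k$, averaged over $y\sim p_0$.

For two alternatives $u,u'$, put $z=u\odot u'$. Their likelihood ratios have inner product
$$1+\sum_{k\ge2}W_k\,s_k(z)\tag{16}$$
under the null, where $s_k(z)$ is the average of $z_S$ over $|S|=k$.

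We first bound the weights. Let $X^i$ be $X$ with coordinate $i$ flipped. We have
$$|p(y-a)-p(y-b)|\le|a-b|e^{|a|+|b|}p(y),\qquad\|t(X)-t(X^i)\|_4\le C/\sqrt d,\qquad\mathbb Ee^{8\rho|t(X)|}\le C.$$
By the formula for total influence and Cauchy–Schwarz,
$$\sum_kkW_k=\frac14\sum_i\mathbb E_0\big(\mathcal L(X,Y)-\mathcal L(X^i,Y)\big)^2\le C\rho^2.$$

Next we bound $s_k$. Let $\bar z=d^{-1}\sum_iz_i$, and sample the $k$ indices without replacement. Given the first $k-2$, the product of the last two signs has conditional mean at least $-1/(d-k+1)\ge-k/d$. Its unconditional mean is $s_2(z)\le\bar z^2$. The absolute value of that conditional mean therefore has expectation at most $\bar z^2+2k/d$, and so $|s_k(z)|\le\bar z^2+2k/d$.

Thus (16) is at most $1+C\rho^2(\bar z^2+1/d)$. For the mixture of $n$-sample laws,
$$1+\chi^2\le\mathbb E_z\exp\big(Cn\rho^2(\bar z^2+1/d)\big)\le2$$
when $\rho^2=cd/n$ with $c$ small, since $\sqrt d\,\bar z$ is sub-Gaussian. The total variation is then at most $1/2$.

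**(c)** Use the prior from (a) with $\rho=1$. The posterior covariance of $b$ is at most $I/D_0$. It equals $I/D_0$ on the orthogonal complement of the $n$ observed feature vectors. By the law of total variance, the posterior mean $\bar b$ satisfies $\mathbb E|\bar b|^2\le n/D_0$.

By Bessel's inequality, $v=\mathbb E_{\widehat Q}\varphi$ has $|v|^2\le1/\alpha$. Conditioning on the data gives
$$\mathbb E(\mathbb E_{\widehat Q}\,\tau)^2=\mathbb E(v^\top b)^2\le\frac{n+1}{\alpha D_0}.$$
The event $c\le|b|\le C$ has prior probability at least $0.99$. Hence, for some $b$ in this event, the same bound holds up to a factor of 2. That trial has ATE zero, and its WTE is at least $c'$ by (15). ∎
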